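# Coherence influx is generically sufficient for quantum reservoir computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonstationary echo state property (ESP) asks a reservoir to forget its initial state while it keeps responding to its input. Kobayashi, Tran and Nakajima showed that a quantum reservoir with unitary input encoding needs a non-unital channel, that is, nonzero *coherence influx*, to have this property. They proved the property under three hypotheses, one of which concerns all infinite products of transfer matrices. We show that coherence influx itself generically supplies all three. For a scalar input and two or more qubits, the nonstationary ESP holds on an open dense set of encodings if and only if the coherence influx is nonzero and the linear part of the channel has rank at least three. Forgetting needs no rank condition. For every non-unital channel in dimension $d$ and every encoding along an algebraic curve, inserting almost any fixed unitary makes every block of $2d-2$ steps a strict contraction. We also give a necessary and sufficient criterion for the nonstationary ESP and determine the largest input dimension that a channel can support.

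## I. Introduction

Quantum reservoir computing (QRC) [1] drives a fixed open quantum system with a time series and trains only a readout. This requires the influence of the initial state to die out, which is the echo state property (ESP) [2]. A system that relaxes to one input-independent state meets this requirement and computes nothing. The nonstationary ESP [3] excludes such systems by comparing the distance between two trajectories with the variation along each.

Kobayashi, Tran and Nakajima [4] studied this property for a fixed channel with unitary input encoding. They proved that coherence influx is necessary. Their main theorem gives sufficient conditions: each input has a unique fixed state, that state determines the input, and all infinite products of transfer matrices vanish. It leaves open which channels can satisfy these conditions, and how often. The question is most difficult when only part of the system dissipates, since a single step then need not contract.

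Related work assumes contraction or obtains it from special structure. Martínez-Peña and Ortega characterized the ESP with fading memory by contraction in some norm, and showed that a contractive reservoir is trivial exactly when its fixed state is independent of the input [5]. They later gave conditions for injectivity of the reservoir filter [6]. A recent general treatment lists strict contraction as a sufficient condition for forgetting, and non-unitality as necessary but insufficient for separating inputs [7]. Explicit forgetting rates are known when every qubit is depolarized [8], and a mean-square criterion is known for independent inputs [9]. For qubit resets, Ref. [10] computes the probability of the ESP under random Clifford dynamics and treats Haar-random dynamics numerically. Outside QRC, forgetting has been proved for powers of one random channel [11] and for noisy circuits with fresh random gates in each layer [12].

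Here the channel is an arbitrary non-unital one. The random unitary is drawn once and reused at every step, and the input may be chosen adversarially afterwards. Our results are the following.

- We classify the channels for which some scalar encoding has the nonstationary ESP, and those for which a generic one has it (Thm. III.8). None of the three hypotheses of [4] is assumed.
- We prove that coherence influx alone generically gives exponential forgetting, uniformly over all scalar input sequences (Thm. III.6).
- We obtain the nonstationary ESP for the qubit-reset protocol with almost every reservoir unitary (Cor. III.9).
- We give an exact criterion for a given continuous encoding (Prop. III.1), and the exact number of input variables that a channel can support (Thm. III.10).

The argument for forgetting combines two classical tools, Kleiman's transversality theorem [13] and the degeneration of the diagonal of a flag variety [14]. Bochi and Gourmelon [15] earlier used Schubert calculus to prove a different property of generic control systems for all inputs. Our final perturbation step follows the proofs of Whitney-type embedding theorems [16]. All proofs are in the appendices.

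## II. Preliminaries

### A. Echo state property

For a vector sequence $z$, define the windowed variance

$$
\operatorname{var}_w^t[z]=\min_a\frac1w\sum_{s=t-w+1}^{t}\|z_s-a\|^2=\frac1{2w^2}\sum_{s,s'=t-w+1}^{t}\|z_s-z_{s'}\|^2 . \tag{1}
$$

This is the $\ell^1$ norm of the variance vector of [3,4]. The choice of norm does not affect the next definition.

**Definition II.1 (Nonstationary ESP [3]).** An input sequence $u$ is *persistent* if $\liminf_t\operatorname{var}_w^t[u]>0$ for some $w$. A reservoir has the *nonstationary ESP* if, for every persistent input and any two trajectories $\mathbf r,\mathbf r'$ driven by it, there is a $w$ such that

$$
\mathcal I_w^t=\frac{\|\mathbf r_t-\mathbf r'_t\|}{\sqrt{\min(\operatorname{var}_w^t[\mathbf r],\operatorname{var}_w^t[\mathbf r'])}}
$$

has a nonzero denominator for large $t$ and tends to zero.

In [3,4], the premise and the conclusion share one existentially quantified window. We require the premise to hold, since otherwise $w=1$ would make the definition vacuous. Both statements survive an increase of $w$, because $w\operatorname{var}_w^t$ is nondecreasing in $w$. A common window can therefore always be chosen.

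### B. Pauli transfer matrix

Let $d\ge2$. Write $\mathbb H$ for the Hermitian $d\times d$ matrices and $\mathbb H_0$ for the traceless ones. Fix a basis $P_i$ of $\mathbb H_0$ with $\operatorname{tr}P_iP_j=d\,\delta_{ij}$, such as the non-identity Pauli strings when $d=2^N$. A state $\rho$ has coherence vector $\mathbf r=(\operatorname{tr}P_i\rho)_i$.

A channel $\mathcal E(\rho)=\sum_aK_a\rho K_a^\dagger$ has Pauli transfer matrix

$$
\begin{pmatrix}1&\mathbf 0^T\\ \mathbf b&W\end{pmatrix}.
$$

The vector $\mathbf b$ is the *coherence influx* [4]. It vanishes exactly when $\mathcal E(I)=I$. We identify $W$ with the restriction of $\mathcal E$ to $\mathbb H_0$.

For a unitary $U$, let $R_U$ be the matrix of conjugation by $U$ on $\mathbb H_0$, and put $\Phi_U(\rho)=\mathcal E(U\rho U^\dagger)$. An *encoding* is a map $U:\mathcal X\to\mathrm U(d)$. It drives the reservoir by

$$
\mathbf r_t=WR_{U(u_t)}\mathbf r_{t-1}+\mathbf b .
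$$

The sufficient conditions of [4] are:

- **(C1)** $I-WR_{U(u)}$ is invertible for every $u$.
- **(C2)** $u\mapsto(I-WR_{U(u)})^{-1}\mathbf b$ is injective.
- **(C3)** $WR_{U(u_t)}\cdots WR_{U(u_1)}\to0$ for every input sequence.

Let $\Omega=\{U:\det(I-WR_U)\ne0\}$. For $U\in\Omega$, the channel $\Phi_U$ has a unique fixed state $f(U)$, and $f$ is a real rational map.

The contraction coefficient $\eta(\Psi)\le1$ of a channel $\Psi$ is its operator norm on $\mathbb H_0$ with the trace norm. It is continuous and submultiplicative. It equals $1$ exactly when $\Psi$ maps some two orthogonal pure states to states with orthogonal supports [17].

**Definition II.2 (Contractive encoding).** An encoding is *$n$-contractive* if

$$
\sup_{u_1,\dots,u_n\in\mathcal X}\eta\big(\Phi_{U(u_n)}\circ\cdots\circ\Phi_{U(u_1)}\big)<1 .
$$

Such an encoding satisfies (C1) and (C3), with a uniform exponential rate.

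## III. Main results

"Almost every" refers to Haar measure on $\mathrm U(d)$ and Lebesgue measure on $\mathbb H$. The norm $\|H\|$ is the operator norm.

### A. An exact criterion

**Proposition III.1 (Necessary and sufficient condition).** Let $\mathcal X\subset\mathbb R^m$ be compact, and let $u\mapsto\Psi_u$ be any continuous family of channels. The reservoir $\rho_t=\Psi_{u_t}(\rho_{t-1})$ has the nonstationary ESP if and only if both of the following hold:

- **(E1)** No state is fixed by both $\Psi_u$ and $\Psi_{u'}$ with $u\ne u'$.
- **(E2)** $\eta(\Psi_{u_t}\circ\cdots\circ\Psi_{u_1})\to0$ for every persistent input.

The proof of sufficiency adds a compactness step to the fixed-point argument of [4].

**Remark III.2 (The earlier conditions are not necessary).** Let $\mathcal E$ reset the first of two qubits to $|0\rangle$, and let $\mathcal X=\{0,1\}$. Take $U(0)=I\otimes\sigma^z$, and let $U(1)$ be a swap followed by a Hadamard gate on the second qubit. After the first step, input $1$ always prepares $|0\rangle|+\rangle$, which input $0$ does not fix. Thus (E1) and (E2) hold. Conditions (C1) and (C3) fail for the constant input $0$.

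Our genericity theorems give a stronger, quantitative property.

**Definition III.3 (Regular encoding).** A $C^1$ encoding of $[-1,1]^m$ is *regular* if it is $n$-contractive for some $n$ and $u\mapsto f(U(u))$ is an injective immersion.

**Lemma III.4 (Uniform nonstationary ESP).** Regular encodings form an open set in the $C^1$ topology. Each satisfies (C1)–(C3) and has constants $C<\infty$ and $\lambda<1$ such that

$$
\mathcal I_{w+1}^t\le\frac{C\lambda^t}{\sqrt{\operatorname{var}_w^t[u]}} \tag{2}
$$

for all inputs, all initial states and all $t\ge w$ with $\operatorname{var}_w^t[u]>0$. In particular, it has the nonstationary ESP.

### B. Coherence influx and forgetting

Ordered pairs of orthogonal pure states form the complex projective variety

$$
F=\{([\psi],[\varphi])\in\mathbb P^{d-1}\times\mathbb P^{d-1}:\varphi\psi=0\},\qquad\dim_{\mathbb C}F=2d-3 .
$$

Here $\psi$ is a column vector, and the row vector $\varphi$ is the adjoint of the second state. The pairs that remain orthogonal under $\mathcal E$ are described by the space $\mathcal S=\operatorname{span}\{K_a^\dagger K_{a'}\}$, familiar from zero-error communication [18].

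**Definition III.5 (Dissipation codimension).** Let

$$
\Gamma=\{([\psi],[\varphi])\in F:\varphi S\psi=0\text{ for all }S\in\mathcal S\}.
$$

We write $c$ for the complex codimension of $\Gamma$ in $F$, with $c=\infty$ if $\Gamma$ is empty.

**Theorem III.6 (Coherence influx gives forgetting for all inputs).**

1. If $\mathbf b\ne0$, then $c\ge2$.
2. Let an encoding $U$ take its values in a closed algebraic set $\mathcal Z\subset\mathrm{GL}_d(\mathbb C)$ of complex dimension $k<c$. For almost every unitary $V$, the encoding $u\mapsto VU(u)$ is $n$-contractive with
$$
n=\left\lfloor\frac{2d-3}{c-k}\right\rfloor+1\le2d-2 . \tag{3}
$$
3. If $\mathbf b\ne0$, then for almost every $(V,H)\in\mathrm U(d)\times\mathbb H$, the encoding $Ve^{-iuH}$ is $(2d-2)$-contractive on every bounded interval.

By parts 1 and 2, coherence influx suffices for every encoding along an algebraic curve. An example is $e^{-i\vartheta(u)H}$, where $H$ has rational eigenvalues and $\vartheta$ is any real function. Indeed, if $H=\sum_j(n_j/q)Q_j$ is the spectral decomposition, all values have the form $\sum_jz^{n_j}Q_j$ with $z\in\mathbb C^*$.

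**Remark III.7 (The number of steps).** Let $d\ge3$ and $0<\gamma<1$, and take

$$
K_0=\operatorname{diag}(1,\sqrt{1-\gamma},1,\dots,1),\qquad K_1=\sqrt\gamma\,e_1e_2^\dagger .
$$

This channel is non-unital and fixes all states supported on $e_2^\perp$. Staying in $e_2^\perp$ for $d-2$ steps imposes $d-2$ linear conditions on the initial vector, whatever the unitaries are. Two orthogonal vectors satisfy them, so at least $d-1$ steps are needed. Eq. (3) is therefore sharp for this channel when $k=0$, and within a factor of two when $k=1$.

### C. Sufficiency of coherence influx

The following is our main theorem.

**Theorem III.8 (Classification for scalar inputs).** Let $\mathcal E$ be any channel on $\mathbb C^d$, and let $\mathcal X=[-1,1]$.

1. Some continuous encoding has the nonstationary ESP if and only if $\mathbf b\ne0$ and $W\ne0$.
2. The following are equivalent:
   - (a) $\mathbf b\ne0$, $\operatorname{rank}W\ge3$ and $d\ge3$.
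   - (b) Regular encodings are open and dense in $C^1(\mathcal X,\mathrm U(d))$.
   - (c) Encodings with the nonstationary ESP are dense in $C^1(\mathcal X,\mathrm U(d))$.
3. Under (a), the encoding $Ve^{-iuH}$ is regular for almost every $(V,H)$ with $\|H\|<\pi/2$.

Condition (a) can be read off a single transfer matrix. It holds for arbitrarily weak amplitude damping of one qubit among $N\ge2$, and for the reset of any nonempty proper subset of the qubits. For these channels, (C1)–(C3) and Eq. (2) hold generically, although $\eta(\mathcal E)=1$.

We can also keep the usual one-qubit encoding. On $N$ qubits, let $G(u)=\exp(-\tfrac i2\arccos(u)\,\sigma_1^y)$ for $u\in[-1,1]$.

**Corollary III.9 (Standard protocols).**

1. For almost every $V$, the reset protocol
$$
\rho\mapsto VG(u)\big(|0\rangle\langle0|\otimes\operatorname{tr}_1\rho\big)G(u)^\dagger V^\dagger
$$
has the nonstationary ESP.
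2. If $\mathbf b\ne0$ and $W$ is invertible, the encoding $VG(u)V'$ has the nonstationary ESP for almost every $(V,V')$.

In both cases the initial state is forgotten exponentially fast, uniformly over all inputs.

Part 1 is the protocol simulated in [4], with a Haar-random unitary in place of the spin-glass evolution.

### D. Vector inputs

If $\mathbf b\ne0$, Thm. III.6 with $\mathcal Z=\{I\}$ shows that $\Omega$ has full measure. Define

$$
\mu=\max_{U\in\Omega}\operatorname{rank}df_U .
$$

Since $f$ is rational, this rank is attained outside a proper real algebraic subset. Hence one random $U$ determines $\mu$ with probability one.

**Theorem III.10 (Input dimension).** Let $\mathcal X=[-1,1]^m$ with $m\ge1$.

1. Some continuous encoding has the nonstationary ESP if and only if $\mathbf b\ne0$ and $m\le\mu$.
2. If $\mathbf b\ne0$ and $W$ is invertible, then $\mu\ge2d-2$. If also $m<\min(c,d-1)$, regular encodings are open and dense.

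**Remark III.11 (Damping a few qubits).** Apply amplitude damping of strength $0<\gamma<1$ to $j\ge1$ of $N\ge2j+1$ qubits, and put $a=2^j$. Then $\mathcal S=M_a(\mathbb C)\otimes I$. Vectors $\psi$ of Schmidt rank $r$ have codimension $(a-r)(d/a-r)$, and each imposes $ar$ linear conditions on $\varphi$. The sum of these numbers has minimum $a^2$, attained at $r=a$. One of the conditions defines $F$, so $c=4^j-1$. Generic encodings of up to $4^j-2$ variables are therefore regular.

## IV. Conclusions

Coherence influx was known to be necessary for the nonstationary ESP. For scalar inputs we have shown that it is generically sufficient, and that the only exceptions are $d=2$ and $\operatorname{rank}W\le2$. It plays two roles. It keeps the fixed state away from the maximally mixed state, so that the encoding can move it. It also makes the preservation of orthogonality cost at least two complex conditions per step, which one input variable cannot keep meeting.

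Several questions remain. We give no estimate for the constants in Eq. (2). Statements about almost every unitary do not cover lower-dimensional Hamiltonian families, such as the one simulated in [4]. We also do not know whether the bound on $\|H\|$ in Thm. III.8(3) is needed, or what the optimal range of $m$ is in Thm. III.10(2).

## Appendix A: Preparation for the proofs

Dimensions of subvarieties of $F$, $F\times F$, $\mathbb P^{d-1}$ and $\mathrm{GL}_d(\mathbb C)$ are complex in Lems. A.1 and A.2 and in the proof of Thm. III.6. Other dimensions are real unless stated otherwise. We use the standard dimension theory of semialgebraic sets [19] and the following facts.

**(K)** Let a connected complex algebraic group act transitively on a variety $M$. If closed subsets $Y,Y'$ satisfy $\dim Y+\dim Y'<\dim M$, then $Y\cap gY'=\emptyset$ for all $g$ in a nonempty Zariski-open set [13].

**(T)** Let $\Theta:P\times Y\to M$ be smooth, with $\Theta(\cdot,y)$ a submersion for every $y$. Let $\Sigma\subset M$ be a finite union of submanifolds of codimension greater than $\dim Y$. Then $\Theta(p,Y)$ misses $\Sigma$ for almost every $p$. This holds because $\dim\Theta^{-1}(\Sigma)<\dim P$. If $Y$ has corners, we apply it to each face.

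**(A)** The zero set of a real-analytic function is a countable union of analytic submanifolds [20]. By Sard's theorem, its image under a smooth map is either null or has an interior point.

### 1. Orthogonal pairs

**Lemma A.1 (Two conditions per step).** If $\mathbf b\ne0$, then $c\ge2$.

*Proof.* The space $\mathcal S$ is spanned by Hermitian matrices. Suppose that they commute, and let $e_1,\dots,e_d$ be a common orthonormal eigenbasis. For $i\ne j$,

$$
\operatorname{tr}\big[\mathcal E(e_ie_i^\dagger)\mathcal E(e_je_j^\dagger)\big]=\sum_{a,a'}|e_i^\dagger K_a^\dagger K_{a'}e_j|^2=0 .
$$

Any $d$ mutually orthogonal states on $\mathbb C^d$ are pure and sum to $I$. So $\mathcal E$ is unital, a contradiction. Hence $\mathcal S$ contains Hermitian $A,B$ with $[A,B]\ne0$.

Put $r(\psi)=\dim\operatorname{span}(\psi,A\psi,B\psi)$. The fiber of $\Gamma$ over $[\psi]$ has dimension at most $d-1-r(\psi)$, where negative dimension means empty.

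Each joint eigenspace of $A$ and $B$ has dimension at most $d-2$, since otherwise they would commute. Thus $\{r=1\}\subset\mathbb P^{d-1}$ has dimension at most $d-3$. For $d=2$ this already shows that $\Gamma$ is empty.

Let $d\ge3$. Choose an orthonormal basis with $A=\operatorname{diag}(a_i)$, $a_1\ne a_2$ and $B_{12}\ne0$. The minor of $(\psi,A\psi,B\psi)$ in the first three rows is

$$
(a_3-a_2)\psi_2\psi_3(B\psi)_1+(a_1-a_3)\psi_1\psi_3(B\psi)_2+(a_2-a_1)\psi_1\psi_2(B\psi)_3 .
$$

Its coefficients of $\psi_2^2\psi_3$ and $\psi_1^2\psi_3$ are $(a_3-a_2)B_{12}$ and $(a_1-a_3)B_{21}$. They cannot both vanish, so $\{r=2\}$ has dimension at most $d-2$.

For each of $r=1,2,3$, the base and fiber dimensions now sum to at most $2d-5$. ∎

The group $\mathrm{GL}_d(\mathbb C)$ acts transitively on $F$ by $V([\psi],[\varphi])=([V\psi],[\varphi V^{-1}])$. For unitary $V$ this is the physical action. The next lemma justifies counting conditions step by step even though the same $V$ occurs at every step.

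**Lemma A.2 (No long chains).** Put $D=2d-3$. Let $\mathcal C\subset F\times F$ be a closed algebraic set with $\dim\mathcal C\le D-\delta$, and let $n\delta>D$. Let $\mathcal B$ be the set of $V\in\mathrm{GL}_d(\mathbb C)$ for which there is a chain

$$
(p_t,q_t)\in\mathcal C\quad(1\le t\le n),\qquad p_{t+1}=Vq_t\quad(1\le t<n). \tag{A1}
$$

Then $\mathcal B$ is a proper Zariski-closed subset.

*Proof.* The set $\mathcal B$ is closed because it is the projection of a closed set along the projective variety $\mathcal C^n$. It remains to find one $V$ outside it.

For $i\ne j$ define

$$
\begin{aligned}
X_{ij}&=\{([\psi],[\varphi])\in F:\ \psi_l=0\text{ for }l<i,\ \ \varphi_l=0\text{ for }l>j\},\\
Y_{ij}&=\{([\psi],[\varphi])\in F:\ \psi_l=0\text{ for }l>i,\ \ \varphi_l=0\text{ for }l<j\}.
\end{aligned}
$$

Without the equation $\varphi\psi=0$, their dimensions would be $(d-i)+(j-1)$ and $(i-1)+(d-j)$. That equation is automatic for one of the two sets and nontrivial for the other. Hence

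$$
\dim X_{ij}+\dim Y_{ij}=D . \tag{A2}
$$

Apply (K) to $F\times F$ finitely many times. We obtain $g,h\in\mathrm{GL}_d(\mathbb C)$ such that, whenever $Y$ is $F$ or some $Y_{ij}$, and $X$ is $F$ or some $X_{i'j'}$,

$$
\mathcal C\cap(gY\times h^{-1}X)\ne\emptyset\quad\Longrightarrow\quad\dim Y+\dim X\ge D+\delta . \tag{A3}
$$

Set $V_\epsilon=g\operatorname{diag}(\epsilon,\epsilon^2,\dots,\epsilon^d)h$, and suppose that $V_\epsilon\in\mathcal B$ for all $\epsilon>0$. Choose a chain for each $\epsilon$. For $t<n$, write $hq_t=([\psi],[\varphi])$ and $g^{-1}p_{t+1}=([\psi'],[\varphi'])$ with unit vectors. Then for all indices,

$$
\psi'_l\psi_i=\epsilon^{\,l-i}\psi'_i\psi_l,\qquad\varphi'_l\varphi_j=\epsilon^{\,j-l}\varphi'_j\varphi_l .
$$

Pass to a sequence $\epsilon\to0$ along which the chains and all these vectors converge. The limiting pairs $(p_t,q_t)$ lie in $\mathcal C$. The limiting vectors satisfy $\psi'_l\psi_i=0$ for $l>i$ and $\varphi'_l\varphi_j=0$ for $l<j$.

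Now let $i$ be the first index with $\psi_i\ne0$, and let $j$ be the last index with $\varphi_j\ne0$. Since $\varphi\psi=0$, we have $i\ne j$. The limiting equations give

$$
q_t\in h^{-1}X_{ij},\qquad p_{t+1}\in gY_{ij},
$$

with $(i,j)$ depending on $t$.

Apply (A3) to each of the $n$ limiting pairs, using $F$ for $p_1$ and $q_n$, and add the inequalities. By (A2), the left sides sum to $2D+(n-1)D$. Thus $(n+1)D\ge n(D+\delta)$, which contradicts $n\delta>D$. ∎

The proof of Thm. III.6 uses only these two lemmas and (A). We may therefore use that theorem in the rest of this appendix.

### 2. Fixed states

**Lemma A.3 (Commuting projections).** Fix $1\le s\le d-1$ and a subspace $L\subset\mathbb H_0$. In the Grassmannian of rank-$s$ orthogonal projections, let $\mathcal D(L)$ be the set of projections that commute with some nonzero element of $L$.

1. If $\dim L=1$, or if $\dim L=2$ and $d\ge3$, then $\mathcal D(L)$ has codimension at least $2$.
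2. If $\dim L=3$ and $d\ge3$, it has codimension at least $1$.

*Proof.* Fix $0\ne A\in\mathbb H_0$. Let $P$ be a sum of its eigenprojections, of rank $a$ with $0<a<d$. A projection $Q$ that commutes with $A$ also commutes with $P$.

Let $n_{\alpha\beta}$ be the dimension of the joint eigenspace $P=\alpha$, $Q=\beta$. The projections with given $n_{\alpha\beta}$ form a product of two Grassmannians, of codimension

$$
2\big[s(d-s)-n_{11}n_{10}-n_{01}n_{00}\big]=2(n_{11}n_{00}+n_{10}n_{01}).
$$

The table $(n_{\alpha\beta})$ has row sums $a$ and $d-a$, and positive column sums. If no entry is zero, the codimension is at least $4$. If an entry is zero, it is at least $2\min(a,d-a)$. This settles the case $\dim L=1$.

Let $d\ge3$, and call $A$ *exceptional* if it has an eigenvalue of multiplicity $d-1$. For non-exceptional $A$, the projections commuting with $A$ have codimension at least $4$. For $d\ge4$ this follows by choosing $2\le a\le d-2$. For $d=3$ the spectrum is simple, so these projections form a finite subset of a four-dimensional manifold.

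A real projective line in $\mathbb P\mathbb H_0$ contains only finitely many exceptional points. To see this, suppose it contains two. Modulo $I$, they are represented by $\psi\psi^\dagger$ and $\chi\chi^\dagger$ with linearly independent unit vectors. For $\tau\ne0$, the matrix $\psi\psi^\dagger+\tau\chi\chi^\dagger$ has rank two. It can have an eigenvalue of multiplicity $d-1$ only if its two nonzero eigenvalues agree, which forces $\tau=1$.

The exceptional points of $\mathbb PL$ thus form a semialgebraic set of dimension at most $\dim L-2$. Taking the union over $\mathbb PL$ gives

$$
\operatorname{codim}\mathcal D(L)\ge\min\{4-(\dim L-1),\ 2-(\dim L-2)\}=4-\dim L
$$

for $\dim L=2,3$. ∎

For $U\in\Omega$, put $x(U)=Uf(U)U^\dagger$. If $\mathbf b\ne0$, neither $f(U)$ nor $x(U)$ is a multiple of $I$.

**Lemma A.4 (Rank of the fixed-state map).** Let $\mathbf b\ne0$.

1. If no nonzero element of a subspace $L\subset(\ker W)^\perp\subset\mathbb H_0$ commutes with $x(U)$, then $\operatorname{rank}df_U\ge\dim L$.
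2. If $W$ is invertible, then $\operatorname{rank}df_U\ge2d-2$ throughout $\Omega$.
3. We have $\mu\ge1$ if and only if $W\ne0$. We have $\mu\ge3$ if and only if $\operatorname{rank}W\ge3$ and $d\ge3$.

*Proof.* Differentiate $f=\Phi_U(f)$ along $e^{i\tau H}U$ at $\tau=0$. With $x=x(U)$, this gives

$$
\dot f=(I-WR_U)^{-1}W(i[H,x]).
$$

So $\operatorname{rank}df_U$ is the rank of $W$ on $T_x=\{i[H,x]:H\in\mathbb H\}$.

The orthogonal complement of $T_x$ is the commutant of $x$. In part 1, the functionals $\operatorname{tr}(A\,\cdot)$ with $A\in L$ therefore restrict injectively to $T_x$. They factor through $W$, which proves part 1.

Since $x$ is not scalar, $\dim T_x\ge2d-2$, and $\dim T_x=2$ when $d=2$. This proves part 2 and both "only if" statements of part 3.

For the converses, we show that the eigenprojections of $x(U)$ move freely. Take $U$ at which $x(U)$ has the largest possible number of distinct eigenvalues. Near it, $x=\sum_j\xi_jQ_j$ with smooth eigenvalues $\xi_j$ and smooth eigenprojections $Q_j$ of constant rank. The state $x$ is the unique fixed state of $\Psi=U\mathcal E(\cdot)U^\dagger$. Along $e^{i\tau H}U$,

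$$
\dot x-\Psi(\dot x)=i[H,x]. \tag{A4}
$$

Suppose that all $\dot Q_j$ vanish, so that $y:=\dot x=\sum_j\dot\xi_jQ_j$. We claim that $y=0$.

If not, then $y$ is traceless and nonzero, so its positive and negative parts $y_\pm$ are both nonzero. Their support projections $P_\pm$ commute with $x$. Taking the trace of (A4) against $P_+$ gives

$$
\operatorname{tr}y_+=\operatorname{tr}P_+\Psi(y_+)-\operatorname{tr}P_+\Psi(y_-)\le\operatorname{tr}P_+\Psi(y_+)\le\operatorname{tr}y_+ .
$$

Hence $\Psi(y_+)$ is supported in $P_+$. Every state supported in $P_+$ is bounded above by a multiple of $y_+$. So $\Psi$ preserves the compact convex set of these states and has a fixed point in it. The same holds for $P_-$, contradicting uniqueness.

Thus $y=0$, and (A4) gives $[H,x]=0$. The derivative of $U\mapsto(Q_j)_j$ therefore has rank at least $\dim T_x$. This is the dimension of the manifold of orthogonal decompositions with the given ranks, so the map is a submersion. In particular, the values $Q_1(U)$ fill an open subset of a Grassmannian.

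Choose $L\subset(\ker W)^\perp$ of dimension $1$ or $3$, as appropriate. By Lem. A.3, some $Q_1(U)$ lies outside $\mathcal D(L)$. Then no nonzero element of $L$ commutes with $x(U)$, and part 1 applies. ∎

Define the semialgebraic sets

$$
\Sigma_1=\{(U,\dot U)\in T\Omega:df_U(\dot U)=0\},\qquad\Sigma_2=\{(U,U')\in\Omega^2:f(U)=f(U')\}.
$$

**Lemma A.5 (Coincidences are rare).** Under condition (a) of Thm. III.8, $\operatorname{codim}\Sigma_1\ge2$ and $\operatorname{codim}\Sigma_2\ge3$.

*Proof.* We first show that every nonempty fiber $f^{-1}(\rho)$ has codimension at least $2$. Fix an eigenprojection $Q$ of the non-scalar state $\rho$, and a two-dimensional $L\subset(\ker W)^\perp$. By Lem. A.3, the unitaries with $UQU^\dagger\in\mathcal D(L)$ have codimension at least $2$. At every other point of the fiber, Lem. A.4(1) gives $\operatorname{rank}df_U\ge2$. This proves the claim.

Let $\Omega'=\{U\in\Omega:\operatorname{rank}df_U\le2\}$. By Lem. A.4(3) and rationality, it has codimension at least $1$.

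The part of $\Sigma_2$ with $U\notin\Omega'$ locally satisfies three equations with independent differentials. The remaining part has $U\in\Omega'$ and $U'\in f^{-1}(f(U))$, so its codimension is at least $1+2$.

The part of $\Sigma_1$ over $\Omega\setminus\Omega'$ has codimension at least $3$. Over points of rank $1$ or $2$, it has codimension at least $1+1$. Finally, $\{df=0\}$ is a finite union of connected smooth manifolds. Each lies in one fiber of $f$ and so has codimension at least $2$. ∎

**Lemma A.6 (Constructing regular encodings).** Let $\mathbf b\ne0$ and $\mathcal X=[-1,1]^m$.

1. If $m\le\mu$, a regular encoding exists.
2. If $m<c$, $\operatorname{codim}\Sigma_1\ge2m$ and $\operatorname{codim}\Sigma_2>2m$, regular encodings are $C^1$-dense.

*Proof.* 1. Almost every $V$ satisfies $\eta(\Phi_V^{2d-2})<1$ and $\operatorname{rank}df_V=\mu$. For such a $V$, choose $H_1,\dots,H_m\in\mathbb H$ with $df_V(iVH_j)$ linearly independent. For small $\epsilon>0$, the encoding $V\exp(i\epsilon\sum_ju_jH_j)$ is contractive by continuity. Its fixed-state map is an injective immersion, because an immersion is locally injective.

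2. Let $U$ be a $C^1$ encoding. We modify it in three arbitrarily small steps.

First, write $U(u)$ as the ordered product of the factors $U(ju/J)U((j-1)u/J)^\dagger$ for $j=J,\dots,1$, followed by $U(0)$. For large $J$, each factor is uniformly close to $I$. It then equals $(I+iA(u))(I-iA(u))^{-1}$ for a Hermitian $C^1$ function $A$. Approximate each $A$ in $C^1$ by a Hermitian-valued polynomial. The resulting encoding is rational, so its values lie in an algebraic set of complex dimension at most $m$.

Second, multiply on the left by a unitary near $I$ given by Thm. III.6(2). This yields a smooth contractive encoding $\tilde U$. All uniformly close encodings are also contractive, and so take values in $\Omega$.

Third, for small $\mathbf H=(H_0,\dots,H_m)\in\mathbb H^{m+1}$, put

$$
U_{\mathbf H}(u)=e^{iZ(u)}\tilde U(u),\qquad Z(u)=H_0+\sum_ju_jH_j .
$$

For $u\ne u'$, the linear map $\mathbf H\mapsto(Z(u),Z(u'))$ is onto. So is $\mathbf H\mapsto(Z(u),\partial_eZ(u))$ for each unit vector $e\in\mathbb R^m$. The exponential is a local diffeomorphism near zero. Hence

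$$
\mathbf H\mapsto\big(U_{\mathbf H}(u),U_{\mathbf H}(u')\big)\qquad\text{and}\qquad\mathbf H\mapsto\big(U_{\mathbf H}(u),\partial_eU_{\mathbf H}(u)\big)
$$

are submersions into $\mathrm U(d)^2$ and $T\mathrm U(d)$.

The parameters $(u,u')$ and $(u,e)$ range over spaces of dimension $2m$ and $2m-1$. By (T), for almost every small $\mathbf H$ these maps avoid $\Sigma_2$ and $\Sigma_1$ for all parameter values. Then $f\circ U_{\mathbf H}$ is an injective immersion. ∎

## Appendix B: Proofs of theorems

### 1. Proof of Prop. III.1

Suppose that the nonstationary ESP holds. If two different inputs fix one state, start at that state and alternate between them. The input is persistent and the trajectory has zero variance, a contradiction. This gives (E1). The denominator of $\mathcal I_w^t$ is bounded, so any two trajectories approach each other under a persistent input. Differences of states span $\mathbb H_0$, which gives (E2).

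Conversely, assume (E1) and (E2), and let $\liminf_t\operatorname{var}_w^t[u]>0$. Suppose that some trajectory has $\liminf_t\operatorname{var}_{w+1}^t[\mathbf r]=0$. Along a subsequence, $\rho_{t-w},\dots,\rho_t$ all converge to one state $\rho$, and $u_{t-w+1},\dots,u_t$ converge to values that are not all equal. By continuity, each of these values fixes $\rho$, contradicting (E1). So the denominator of $\mathcal I_{w+1}^t$ is eventually bounded away from zero. Its numerator tends to zero by (E2). ∎

### 2. Proof of Lem. III.4

Contractivity is an open condition because $\eta$ is uniformly continuous on the compact set of channels. Put $\mathbf g(u)=(I-WR_{U(u)})^{-1}\mathbf b$. A $C^1$ map on a cube is an injective immersion exactly when

$$
\|\mathbf g(u)-\mathbf g(u')\|\ge\kappa\|u-u'\|
$$

for some $\kappa>0$ and all $u,u'$. This is also a $C^1$-open condition. Conditions (C1)–(C3) are immediate.

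Let $M=\max_u\|(I-WR_{U(u)})^{-1}\|$. The update rule gives

$$
\mathbf r_s-\mathbf r_{s-1}=(I-WR_{U(u_s)})\big(\mathbf g(u_s)-\mathbf r_{s-1}\big).
$$

Hence, for every vector $\mathbf a$,

$$
\|\mathbf g(u_s)-\mathbf a\|\le M\|\mathbf r_s-\mathbf a\|+(M+1)\|\mathbf r_{s-1}-\mathbf a\| .
$$

Take $\mathbf a$ to be the mean of $\mathbf r_{t-w},\dots,\mathbf r_t$. Eq. (1) and Minkowski's inequality give

$$
\kappa^2w\operatorname{var}_w^t[u]\le w\operatorname{var}_w^t[\mathbf g(u)]\le(2M+1)^2(w+1)\operatorname{var}_{w+1}^t[\mathbf r].
$$

The same bound holds for $\mathbf r'$. If $\theta\in(0,1)$ bounds the supremum in Def. II.2, then $\|\mathbf r_t-\mathbf r'_t\|\le2\sqrt d\,\theta^{\lfloor t/n\rfloor}$. Since $w+1\le2w$, Eq. (2) follows with $\lambda=\theta^{1/n}$. ∎

### 3. Proof of Thm. III.6

Part 1 is Lem. A.1.

For part 2, if $\Gamma$ is empty then $\eta(\mathcal E)<1$, and $n=1$ works. Otherwise define

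$$
E_{aa'}([\psi],[\varphi])=([K_a\psi],[\varphi K_{a'}^\dagger])
$$

on the Zariski-open subset of $\Gamma$ where both vectors are nonzero. By the definition of $\Gamma$, this is a morphism into $F$. Let $\mathcal C$ be the Zariski closure of the set of all pairs $(p,UE_{aa'}(p))$ with $U\in\mathcal Z$. There are finitely many index pairs, so

$$
\dim\mathcal C\le\dim\Gamma+k=D-(c-k).
$$

Apply Lem. A.2 with $\delta=c-k$ and $n$ from Eq. (3). Some nonzero polynomial vanishes on $\mathcal B$. Since $\mathrm U(d)$ is Zariski dense in $\mathrm{GL}_d(\mathbb C)$, this polynomial restricts to a nonzero real-analytic function on the connected manifold $\mathrm U(d)$. Thus $\mathcal B\cap\mathrm U(d)$ is null.

Fix a unitary $V\notin\mathcal B$. Suppose that $\eta(\Phi_{VU_n}\circ\cdots\circ\Phi_{VU_1})=1$ for some $U_1,\dots,U_n\in\mathcal Z\cap\mathrm U(d)$. Then two orthogonal pure states have orthogonal final images. By monotonicity of the trace distance, their images are orthogonal at every intermediate stage. Let $\rho_t,\rho'_t$ be these images just before the $t$-th application of $\mathcal E$.

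Take nonzero vectors $\psi_t\in\operatorname{supp}\rho_t$ and $\chi_t\in\operatorname{supp}\rho'_t$, starting with $t=1$. Every $K_a\psi_t$ lies in $\operatorname{supp}\mathcal E(\rho_t)$, and every $K_{a'}\chi_t$ lies in $\operatorname{supp}\mathcal E(\rho'_t)$. Therefore

$$
p_t=([\psi_t],[\chi_t^\dagger])\in\Gamma .
$$

Since $\sum_aK_a^\dagger K_a=I$, we can choose $a,a'$ with $K_a\psi_t\ne0$ and $K_{a'}\chi_t\ne0$. With $U_{n+1}:=U_n$, put

$$
q_t=U_{t+1}E_{aa'}(p_t),\qquad\psi_{t+1}=VU_{t+1}K_a\psi_t,\qquad\chi_{t+1}=VU_{t+1}K_{a'}\chi_t .
$$

For $t<n$, the new vectors lie in the supports of $\rho_{t+1}$ and $\rho'_{t+1}$, and $p_{t+1}=Vq_t$. We obtain a chain (A1), contradicting $V\notin\mathcal B$.

So every product of length $n$ has $\eta<1$. The bound is uniform because $(\mathcal Z\cap\mathrm U(d))^n$ is compact.

For part 3, take $n=2d-2$. Let $\Psi$ be the product of the channels $\Phi_{Ve^{-iu_tH}}$ for $t=1,\dots,n$. The function

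$$
\operatorname{tr}\big[\Psi(\psi\psi^\dagger)\Psi(\chi\chi^\dagger)\big]
$$

is real-analytic in $(V,H)$, in $(u_1,\dots,u_n)\in\mathbb R^n$, and in the orthonormal pair $(\psi,\chi)$. Let $\mathcal N$ be the projection of its zero set to the variables $(V,H)$.

Matrices $H$ with rational eigenvalues are dense. For each of them, parts 1 and 2 show that $(V,H)\notin\mathcal N$ for almost every $V$. Hence $\mathcal N$ has no interior point, and it is null by (A). Outside $\mathcal N$, every product of length $n$ has $\eta<1$. By compactness, the bound is uniform on bounded intervals. ∎

### 4. Proof of Thm. III.8

*Part 1.* If $\mathbf b=0$, every input fixes $I/d$. If $W=0$, every input fixes $\mathcal E(I/d)$. In both cases (E1) fails. Otherwise $\mu\ge1$ by Lem. A.4, and Lems. A.6(1) and III.4 give an encoding with the nonstationary ESP.

*Part 2.* Under (a), Lems. A.1 and A.5 verify the hypotheses of Lem. A.6(2) for $m=1$. Together with Lem. III.4, this proves (a)⇒(b)⇒(c).

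Suppose that (a) fails. By part 1 we may assume $\mathbf b\ne0$, so $\mu\le2$ by Lem. A.4. By the constant rank theorem, $\Omega$ has a chart around a point of maximal rank in which $f$ depends only on the first two coordinates. For small $\epsilon>0$, consider the encoding given in this chart by

$$
u\mapsto\epsilon\,(u^2,\ u^3-u/4,\ 0,\dots,0).
$$

Its first two coordinates trace a plane curve that crosses itself transversally at $u=\pm\frac12$. Every sufficiently $C^1$-close encoding retains such a crossing, and so has two different inputs with the same fixed state. Thus (E1) fails on a nonempty open set, and (c) fails.

*Part 3.* By Thm. III.6(3), almost every encoding $U(u)=Ve^{-iuH}$ is contractive.

For $u\ne u'$, we have $U(u)^\dagger U(u')=e^{-i(u'-u)H}$ with $\|(u'-u)H\|<\pi$. The map $Z\mapsto e^{-iZ}$ is a local diffeomorphism on $\|Z\|<\pi$. Hence $(V,H)\mapsto(U(u),U(u'))$ is a local diffeomorphism. So is the map $(V,H)\mapsto(U(u),-iU(u)H)$ into $T\mathrm U(d)$.

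By Lem. A.5 and (T), for almost every $(V,H)$ these maps avoid $\Sigma_2$ and $\Sigma_1$ for all inputs. The encoding is then regular. ∎

### 5. Proof of Cor. III.9

The values of $G$ lie on the algebraic curve $\{zP_++z^{-1}P_-:z\in\mathbb C^*\}$, where $P_\pm$ are the eigenprojections of $\sigma_1^y$.

*Part 1.* Let $\mathcal E$ be the reset channel, which is non-unital. Any $2d-1$ consecutive steps of the protocol contain a product of $2d-2$ channels $\Phi_{VG(u)}$. Thm. III.6 therefore gives uniform exponential forgetting, and hence (E2), for almost every $V$. If input $u$ fixes $\rho$, then $\operatorname{tr}(\sigma_1^zV^\dagger\rho V)=u$. This gives (E1).

*Part 2.* For each $V'$, Thm. III.6 gives contractivity for almost every $V$. The set of contractive pairs $(V,V')$ is open, and it has full measure by Fubini's theorem.

For such a pair, suppose that $u\ne u'$ fix the same state, and put $U=VG(u)V'\in\Omega$. Since $\mathcal E$ is injective, $x(U)$ commutes with $VG(u')G(u)^\dagger V^\dagger$. We have

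$$
G(u')G(u)^\dagger=\cos\alpha\,I-i\sin\alpha\,\sigma_1^y,\qquad0<|\alpha|\le\pi/2 .
$$

Therefore

$$
[V^\dagger x(U)V,\ \sigma_1^y]=0 . \tag{B1}
$$

Use $(u,U,V)$ as coordinates in place of $(u,V,V')$. For fixed $(u,U)$, apply Lem. A.3(1) with $L=\mathbb R\sigma_1^y$ to an eigenprojection of $x(U)$. It shows that (B1) has codimension at least $2$ in $V$. The solutions of (B1) thus form a semialgebraic set of codimension at least $2$. Projecting out the single variable $u$ leaves a null set of pairs $(V,V')$. Outside it (E1) holds, and Prop. III.1 applies. ∎

### 6. Proof of Thm. III.10

*Part 1.* Sufficiency follows from Lems. A.6(1) and III.4.

Conversely, let a continuous encoding $U$ have the nonstationary ESP. Then (E1) forces $\mathbf b\ne0$, so $\Omega$ is dense. The closure of the graph of $f$ is compact and semialgebraic, and it projects onto $\mathrm U(d)$. Semialgebraic choice gives a semialgebraic map

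$$
\bar f:\mathrm U(d)\to\overline{f(\Omega)}
$$

whose graph lies in this closure. In particular, $\Phi_V$ fixes $\bar f(V)$ for every $V$. The target has dimension $\mu$.

A semialgebraic map is continuous on each member of a finite partition into manifolds. So $\mathrm U(d)$ is a countable union of compact sets on each of which $\bar f$ is continuous. By Baire's theorem, $U$ maps some closed $m$-dimensional ball into one of these sets. On that ball, $\bar f\circ U$ is continuous, and it is injective by (E1). An $m$-ball therefore embeds in a semialgebraic set of dimension $\mu$, which gives $m\le\mu$.

*Part 2.* By Lem. A.4(2), $df$ has rank at least $2d-2$ everywhere on $\Omega$. Hence $\mu\ge2d-2$, and both $\Sigma_1$ and $\Sigma_2$ have codimension at least $2d-2$. This exceeds $2m$ when $m<d-1$, so Lems. A.6(2) and III.4 apply. ∎
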